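\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{assG}{Assumption G}
\newtheorem*{assM}{Assumption M}

\newcommand\EE{\mathbb E}
\newcommand\Tr{\mathrm{Tr}}
\newcommand\Var{\mathrm{Var}}
\newcommand\OO{\mathcal O}
\newcommand\HH{\mathcal H}
\newcommand\CC{\mathcal C}
\newcommand\sct{\vartheta}
\newcommand\psct{\partial_\lambda\vartheta}
\newcommand\fk{f^{(k)}}

\title{Kernel Ridge Risk without Random Matrices:\\ A Short Proof of the Signal Capture Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacot, \c{S}im\c{s}ek, Spadaro, Hongler and Gabriel approximate the expected risk of Kernel Ridge Regression (KRR), up to a small relative error, by a formula involving the Signal Capture Threshold (SCT). Their proof is a finite-size analysis of Wishart matrices. We prove their theorem in about a page, with explicit constants. The proof compares both the risk and the formula with the risk of the population ridge predictor. Its only probabilistic step, which goes back to Smale and Zhou, bounds the variance of an average of i.i.d.\ vectors. Gaussianity enters through a single fourth-moment inequality, so the theorem also holds for ordinary KRR on point evaluations. Short additional arguments recover their estimates for the training error and for the mean and variance of the predictor, improve the error parameter in the risk theorem by a factor $\sqrt N$, and bound the bias of the Kernel Alignment Risk Estimator (KARE).
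\end{abstract}

\section{Introduction}

Kernel Ridge Regression estimates a function $f^*$ from noisy values $y$ at points $X=(x_1,\dots,x_N)$. For a kernel $K$ and a ridge $\lambda>0$, it returns
\[
\hat f(x)=\tfrac1N K(x,X)\left(\tfrac1N K(X,X)+\lambda I_N\right)^{-1}y .
\]
To choose $K$ and $\lambda$, one needs the risk $R^\epsilon(\hat f)$ up to a factor close to one. Jacot et al.\ \cite{kare} obtain such an estimate when the point evaluations are replaced by Gaussian linear observations. Let $T_K$ be the integral operator of the kernel, $\epsilon$ the noise level, $\sct$ the SCT, and
\[
\tilde R=\psct\,\Big(\big\|f^*-T_K(T_K+\sct)^{-1}f^*\big\|_S^2+\epsilon^2\Big).
\]
All definitions are recalled below. Their main theorem \cite[Theorem 6]{kare} states that
\begin{equation}\label{eq:main}
\big|\EE[R^\epsilon(\hat f)]-\tilde R\big|\le\left(\frac{\boldsymbol C_2}{N}+\boldsymbol P_2\Big(\frac{\Tr[T_K]}{\lambda\sqrt N}\Big)\right)\tilde R
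\end{equation}
for a constant $\boldsymbol C_2>0$ and a polynomial $\boldsymbol P_2$ that has nonnegative coefficients and vanishes at $0$. The bound is relative. It covers every continuous $f^*$, inside or outside the reproducing kernel Hilbert space (RKHS), and every $\epsilon\ge0$.

The original proof passes through concentration of a complex Stieltjes transform, stability of a fixed-point equation, Wick expansions, and the means and covariances of all entries of the reconstruction operator. We show that \eqref{eq:main} needs none of these.

\subsection{Contributions}

Throughout the paper,
\[
t=\frac{\Tr[T_K]}{\lambda N},\qquad s=\frac{\Tr[T_K]}{\lambda\sqrt N}=\sqrt N\,t .
\]
\begin{enumerate}
\item We prove \eqref{eq:main} for all $N\ge1$ and $\lambda>0$, with $\boldsymbol P_2(s)=7s+3s^2$, without the term $\boldsymbol C_2/N$, and with the absolute value inside the expectation. The complete proof consists of Lemma \ref{lem:moment}, Propositions \ref{prop:sct} and \ref{prop:distance}, and the few lines following Theorem \ref{thm:risk}.

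\item The proof uses only a fourth-moment condition. Point evaluations satisfy it, with constant $1$ if $K(x,x)$ is constant. This is the case for the three kernels in the experiments of \cite{kare}. No universality assumption is needed.

\item One further identity gives the other three theorems of \cite{kare}, on the mean predictor, its variance and the training error (Theorems \ref{thm:mean}, \ref{thm:variance} and \ref{thm:train}).

\item A leave-one-out step replaces $s$ by $t$ in \eqref{eq:main} (Theorem \ref{thm:sharper}). For a fixed kernel, this widens the useful range of ridges from $\lambda\gg N^{-1/2}$ to $\lambda\gg N^{-1}$. In the same range, the expected KARE matches the expected risk (Corollary \ref{cor:kare}).
\end{enumerate}

The reason a short proof exists is that replacing $\sct$ by $\lambda$ and $\psct$ by $1$ changes $\tilde R$ by a relative amount of at most $3t$, which the error term of \eqref{eq:main} absorbs. Accordingly, neither \eqref{eq:main} nor our results describe the regime where $t$ is of order one, in which $\sct$ can differ substantially from $\lambda$.

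\subsection{Related Works}

Later proofs of the risk formula also rest on random matrix theory. Wei, Hu and Steinhardt \cite{wei} assume a local law, and Bach \cite{bach} starts from asymptotic equivalents of resolvents. Cheng and Montanari \cite{cheng} and Misiakiewicz and Saeed \cite{misiakiewicz} prove dimension-free relative bounds with high probability. Their arguments are much longer than ours, and they reach smaller ridges than \eqref{eq:main} does. It is already pointed out in \cite{wei} that the results of \cite{kare} lie in the classical regime, where training and test errors are close, and that the estimator studied there is generalized cross-validation \cite{craven}.

The closest work in method is that of Smale and Zhou \cite{smale05,smale07}. Proposition \ref{prop:distance} is their comparison of the empirical and population predictors, written for general linear observations. Refinements of that comparison give the risk upper bounds of \cite{hsu,lin}. The bounds on $\sct$ and $\psct$ in Proposition \ref{prop:sct} are those of \cite[Proposition 3]{kare}, and we include their short proof. What we add is the observation that these two elementary facts already imply the two-sided relative estimate \eqref{eq:main}. We know of no earlier derivation of it along these lines.

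The complementary results also use familiar devices. Lemma \ref{lem:bias} is a first-order resolvent expansion of the kind used for distributed KRR \cite{zdw,lin}. The sign symmetry in the proof of Theorem \ref{thm:mean} comes from \cite{kare}. The leave-one-out step in Theorem \ref{thm:sharper} follows Zhang \cite{zhang} and Mourtada and Rosasco \cite{mourtada}. They compare the risk with the \emph{penalized} population objective, whereas \eqref{eq:main} requires a comparison without the penalty. No result of any of these papers is used without proof.

\subsection{Outline}

Section \ref{sec:setup} recalls the model and isolates the moment condition. Section \ref{sec:sct} compares the SCT with the ridge, and the KRR predictor with its population version. Section \ref{sec:risk} deduces \eqref{eq:main} and then turns to the training error and the KARE. Everything needed for \eqref{eq:main} is proved in the main text. The complementary results are proved in the Appendix.

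\section{Setup}\label{sec:setup}

We work in the framework of \cite{kare}. Let $\CC$ be the space of continuous functions on a compact set $\Omega\subset\mathbb R^d$. The observations $o,o_1,\dots,o_N$ are i.i.d.\ random elements of the dual space $\CC^*$. The labels are $y_i=o_i(f^*)+\epsilon e_i$, where $f^*\in\CC$. The noises $e,e_1,\dots,e_N$ are i.i.d., have mean $0$ and variance $1$, and are independent of the observations. Ordinary KRR corresponds to point evaluations, $o(f)=f(x)$ with $x$ random.

\subsection{Kernel Ridge Regression Predictor}

Let $K\neq0$ be a continuous positive kernel, and put $(Ko)(x)=o(K(x,\cdot))$. The Gram matrix is $G_{ij}=o_i(Ko_j)$, and the predictor is
\[
\hat f=\frac1N\sum_{i=1}^N\Big[\big(\tfrac1NG+\lambda I_N\big)^{-1}y\Big]_i\,Ko_i .
\]
The integral operator and its empirical version are
\[
T_Kf=\EE[o(f)Ko],\qquad T_K^Nf=\frac1N\sum_{i=1}^No_i(f)Ko_i .
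\]
Applying $T_K^N+\lambda$ to the definition of $\hat f$ gives the normal equation
\begin{equation}\label{eq:normal}
(T_K^N+\lambda)\hat f=\frac1N\sum_{i=1}^Ny_i\,Ko_i .
\end{equation}

\subsection{Training Error and Risk}

The form $\langle f,g\rangle_S=\EE[o(f)o(g)]$ is assumed to be a scalar product on $\CC$. The training error and the risk of a function $f$ are
\[
\hat R^\epsilon(f)=\frac1N\sum_{i=1}^N\big(y_i-o_i(f)\big)^2,\qquad R^\epsilon(f)=\|f^*-f\|_S^2+\epsilon^2 .
\]

\subsection{Eigendecomposition of the Kernel}

As in \cite{kare}, we assume that $K(x,x')=\sum_kd_k\fk(x)\fk(x')$ uniformly. Here the $\fk\in\CC$ form an orthonormal basis for $\langle\cdot,\cdot\rangle_S$, the $d_k$ are nonnegative, and $\Tr[T_K]=\sum_kd_k<\infty$. We write $b_k=\langle\fk,f^*\rangle_S$.

The RKHS $\HH$ consists of the series $h=\sum_{d_k>0}c_k\fk$ with $\|h\|_\HH^2=\sum c_k^2/d_k<\infty$. They converge uniformly, by Cauchy--Schwarz, and also in the $S$-norm. The function $Ko=\sum_kd_ko(\fk)\fk$ lies in $\HH$, with $\|Ko\|_\HH^2=\sum_kd_ko(\fk)^2=o(Ko)$. Reading off coefficients gives, for $h\in\HH$ and $f\in\CC$,
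\begin{equation}\label{eq:rkhs}
o(h)=\langle Ko,h\rangle_\HH,\qquad \langle T_Kf,h\rangle_\HH=\langle f,h\rangle_S,\qquad \|h\|_S^2\le\Tr[T_K]\,\|h\|_\HH^2 .
\end{equation}
By the first identity, $T_K^N$ is self-adjoint and positive semidefinite on $\HH$.

For $\mu>0$, let $a_k(\mu)=d_k/(d_k+\mu)$. The operator $\tilde A_\mu=T_K(T_K+\mu)^{-1}$ multiplies the $k$-th coefficient of a function by $a_k(\mu)$, and it maps $\CC$ into $\HH$. The \emph{population predictor} with ridge $\mu$ is $f_\mu=\tilde A_\mu f^*$. It satisfies
\begin{equation}\label{eq:population}
T_K(f^*-f_\mu)=\mu f_\mu,\qquad R_\mu:=R^\epsilon(f_\mu)=\epsilon^2+\sum_k\Big(\frac{\mu}{d_k+\mu}\Big)^2b_k^2 .
\end{equation}

\subsection{Gaussianity and Moment Assumptions}

The theorems of \cite{kare} are proved under the first of the two assumptions below. For the risk we need only the second.

\begin{assG}
The process $(o(f))_{f\in\CC}$ is centered Gaussian.
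\end{assG}

\begin{assM}
There is $\kappa\ge1$ such that $\EE\big[o(f)^2\|Ko\|_\HH^2\big]\le\kappa\,\Tr[T_K]\,\|f\|_S^2$ for all $f\in\CC$.
\end{assM}

\begin{lem}\label{lem:moment}
Assumption G implies Assumption M with $\kappa=3$. Point evaluations satisfy Assumption M with $\kappa=\sup_xK(x,x)/\EE[K(x,x)]$.
\end{lem}

\begin{proof}
A centered Gaussian variable has $\EE Z^4=3(\EE Z^2)^2$, so Cauchy--Schwarz gives $\EE[o(f)^2o(\fk)^2]\le3\|f\|_S^2$. Multiply by $d_k$ and sum over $k$. For point evaluations, $\|Ko\|_\HH^2=K(x,x)$ and $\Tr[T_K]=\EE[K(x,x)]$.
\end{proof}

Since the noise is centered and independent of $o$, and $\EE\|Ko\|_\HH^2=\Tr[T_K]$, Assumption M gives
\begin{equation}\label{eq:moment}
\frac1N\,\EE\big[(o(f)+\epsilon e)^2\,\|Ko\|_\HH^2\big]\le\kappa\lambda t\,\big(\|f\|_S^2+\epsilon^2\big).
\end{equation}

\section{Predictor Moments and Signal Capture Threshold}\label{sec:sct}

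\begin{definition}
The SCT $\sct=\sct(\lambda)$ is the positive solution of
\begin{equation}\label{eq:sct}
\sct=\lambda+\frac1N\sum_k\sct\,a_k(\sct).
\end{equation}
\end{definition}

There is exactly one solution, because $\mu\mapsto\lambda/\mu+\frac1N\sum_ka_k(\mu)$ decreases continuously and strictly from $\infty$ to $0$. In the notation of \eqref{eq:population}, the formula in \eqref{eq:main} is $\tilde R=\psct\cdot R_\sct$.

\subsection{Behavior of the SCT}

The first of our two comparisons is deterministic.

\begin{prop}\label{prop:sct}
We have $1\le\psct\le\sct/\lambda\le1+t$. Consequently $0\le\tilde R-R_\lambda\le3t\,\tilde R$.
\end{prop}

\begin{proof}
Since $0\le\sct a_k(\sct)\le d_k$, Equation \eqref{eq:sct} gives $\lambda\le\sct\le(1+t)\lambda$. The same equation expresses $\lambda$ as a smooth function of $\sct$, with derivative $1-\frac1N\sum_ka_k(\sct)^2$. This derivative is at most $1$ and at least $1-\frac1N\sum_ka_k(\sct)=\lambda/\sct$. Inverting gives the bounds on $\psct$.

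When $\mu$ goes from $\lambda$ to $\sct$, each ratio $\mu/(d_k+\mu)$ in \eqref{eq:population} is multiplied by a number in $[1,1+t]$. Hence $R_\lambda\le\tilde R\le(1+t)^3R_\lambda$. We conclude with $1-(1+t)^{-3}\le3t$.
\end{proof}

\subsection{Distance to the population predictor}

The second comparison is the argument of \cite{smale05,smale07}. Define
\[
\Delta=\hat f-f_\lambda,\qquad \xi_i=y_i-o_i(f_\lambda),\qquad \eta=\frac1N\sum_{i=1}^N\xi_i\,Ko_i-\lambda f_\lambda .
\]
Both $\Delta$ and $\eta$ lie in $\HH$, even if $f^*$ does not. The residuals satisfy $\EE\xi_i^2=R_\lambda$, which is why the resulting bound is relative.

\begin{prop}\label{prop:distance}
We have $(T_K^N+\lambda)\Delta=\eta$ and $\lambda\|\Delta\|_\HH\le\|\eta\|_\HH$. Under Assumption M, $\EE\eta=0$ and $\EE\|\eta\|_\HH^2\le\kappa\lambda t\,R_\lambda$.
\end{prop}

\begin{proof}
Subtracting $(T_K^N+\lambda)f_\lambda$ from both sides of \eqref{eq:normal} gives the identity. As $T_K^N$ is positive semidefinite, $\lambda\|\Delta\|_\HH^2\le\langle\eta,\Delta\rangle_\HH\le\|\eta\|_\HH\|\Delta\|_\HH$.

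We have $\xi_i=o_i(f^*-f_\lambda)+\epsilon e_i$, so $\EE[\xi_iKo_i]=T_K(f^*-f_\lambda)=\lambda f_\lambda$ by \eqref{eq:population}. Thus $\eta$ is an average of $N$ i.i.d.\ vectors minus their mean. By \eqref{eq:moment},
\[
\EE\|\eta\|_\HH^2\le\frac1N\,\EE\big[\xi_1^2\|Ko_1\|_\HH^2\big]\le\kappa\lambda t\,R_\lambda .\qedhere
\]
\end{proof}

\subsection{Mean and variance of the predictor}

In \cite{kare}, the risk estimate is deduced from estimates of the mean and variance of $\hat f$ along each $\fk$. We do not use these estimates, but our method recovers them. Let $A_\lambda$ be the random operator that sends $f^*$ to $\hat f$ when $\epsilon=0$.

\begin{thm}[proved in Appendix \ref{app:mean}]\label{thm:mean}
Under Assumption G, $\EE[A_\lambda]$ is diagonal in the basis $(\fk)$, and its diagonal entries $\alpha_k$ satisfy
\[
|\alpha_k-a_k(\sct)|\le4t(1+t)\,a_k(\sct)\big(1-a_k(\sct)\big).
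\]
\end{thm}

Summing over $k$ gives the bound on $\langle f,(\EE[A_\lambda]-\tilde A_\sct)g\rangle_S$ of \cite[Theorem 1]{kare} when $f=g$. For general $f,g$, it gives that bound with the absolute values taken inside the sum over $k$, which is also what the proof in \cite{kare} yields.

The next result is \cite[Theorem 2]{kare} with an explicit polynomial.

\begin{thm}[proved in Appendix \ref{app:variance}]\label{thm:variance}
Let $V_k=\frac{\psct}{N}\big(R_\sct+(1-a_k(\sct))^2b_k^2\big)a_k(\sct)^2$. Under Assumption G,
\[
\big|\Var\big(\langle\fk,\hat f\rangle_S\big)-V_k\big|\le\big((1+71s)^5-1\big)V_k .
\]
\end{thm}

\section{Risk Prediction with KARE}\label{sec:risk}

\subsection{Expected Risk and Expected Empirical Risk}

We can now prove the main theorem.

\begin{thm}\label{thm:risk}
Under Assumption M, for all $N\ge1$, $\lambda>0$, $\epsilon\ge0$ and $f^*\in\CC$,
\[
\EE\big|R^\epsilon(\hat f)-\tilde R\big|\le\big(3t+2\sqrt\kappa\,s+\kappa s^2\big)\tilde R .
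\]
In particular, under Assumption G, $\big|\EE[R^\epsilon(\hat f)]-\tilde R\big|\le(7s+3s^2)\tilde R$, which implies \eqref{eq:main}.
\end{thm}

\begin{proof}
By \eqref{eq:rkhs} and Proposition \ref{prop:distance},
\[
\EE\|\Delta\|_S^2\le\frac{\Tr[T_K]}{\lambda^2}\,\EE\|\eta\|_\HH^2\le\kappa s^2R_\lambda .
\]
Expanding the square in the definition of the risk gives
\begin{equation}\label{eq:expand}
R^\epsilon(\hat f)=R_\lambda-2\langle f^*-f_\lambda,\Delta\rangle_S+\|\Delta\|_S^2 .
\end{equation}
Since $\|f^*-f_\lambda\|_S^2\le R_\lambda$, Cauchy--Schwarz yields $\EE|R^\epsilon(\hat f)-R_\lambda|\le(2\sqrt\kappa\,s+\kappa s^2)R_\lambda$. Proposition \ref{prop:sct} then gives the first claim. For the second, take $\kappa=3$ and use $t\le s$ and $3+2\sqrt3\le7$.
\end{proof}

The cross term in \eqref{eq:expand} is nearly centered: Lemma \ref{lem:bias} shows that its expectation is at most $2\kappa tR_\lambda$ in absolute value. This gives \cite[Theorem 7]{kare}, with the polynomial $15t$ in the Gaussian case.

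\begin{thm}[proved in Appendix \ref{app:train}]\label{thm:train}
Under Assumption M,
\[
(1-4\kappa t)R_\lambda\le\EE[\hat R^\epsilon(\hat f)]\le(1+2\kappa t)R_\lambda,
\qquad
\Big|\EE[\hat R^\epsilon(\hat f)]-\frac{\lambda^2}{\sct^2}\tilde R\Big|\le(4\kappa+3)\,t\,\tilde R .
\]
\end{thm}

By treating the test point as one more training point, we can transfer this accuracy to the risk.

\begin{thm}[proved in Appendix \ref{app:sharper}]\label{thm:sharper}
Under Assumption M,
\[
(1-2\kappa t)R_\lambda\le\EE[R^\epsilon(\hat f)]\le(1+\kappa t)^4R_\lambda,
\qquad
\big|\EE[R^\epsilon(\hat f)]-\tilde R\big|\le\big((1+\kappa t)^5-1\big)\tilde R .
\]
\end{thm}

\subsection{KARE: Kernel Alignment Risk Estimator}

For small $t$, Theorems \ref{thm:train} and \ref{thm:sharper} give $\EE[R^\epsilon(\hat f)]\approx(\sct/\lambda)^2\,\EE[\hat R^\epsilon(\hat f)]$. In \cite{kare}, this relation motivates the estimator
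\[
\rho=\frac{\frac1N\,y^T\big(\frac1NG+\lambda I_N\big)^{-2}y}{\Big(\frac1N\Tr\big[\big(\frac1NG+\lambda I_N\big)^{-1}\big]\Big)^2}.
\]
The passage to $\rho$ there uses the concentration of the Stieltjes transform \cite[Proposition 5]{kare}. We neither use nor reprove that proposition, since the bias of $\rho$ can be bounded directly.

\begin{cor}[proved in Appendix \ref{app:kare}]\label{cor:kare}
Suppose that the observations satisfy Assumption G or are point evaluations, and take $\kappa$ as in Lemma \ref{lem:moment}. Then
\[
\big|\EE[\rho]-\EE[R^\epsilon(\hat f)]\big|\le\boldsymbol P(t)\,\tilde R,
\]
where the polynomial $\boldsymbol P$ depends only on $\kappa$, has nonnegative coefficients and vanishes at $0$.
\end{cor}

\section{Conclusion}

The risk theorem of \cite{kare} follows from two comparisons with the population predictor: a scalar inequality for the SCT and a variance bound for an empirical mean. The same approach gives the training error and the first two moments of the predictor. The risk estimates hold for ordinary KRR without a Gaussian model, and they are accurate as soon as $\lambda N\gg\kappa\Tr[T_K]$. For smaller ridges our argument gives no approximation, and one must turn to finer analyses such as \cite{cheng,misiakiewicz}.

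\appendix
\section*{Appendix}

Nothing below is needed for Theorem \ref{thm:risk}. Section \ref{app:bias} proves the identity on which the complementary results rest. Sections \ref{app:mean} and \ref{app:variance} treat the mean and variance of the predictor. Sections \ref{app:train}--\ref{app:kare} treat the training error, the sharper risk bound and the KARE.

\section{Proofs}

\subsection{First-order expansion of the predictor}\label{app:bias}

\begin{lem}\label{lem:bias}
Let $g\in\CC$ and $h=\tilde A_\lambda g$. Then
\begin{equation}\label{eq:firstorder}
\langle g,\Delta\rangle_S=\langle h,\eta\rangle_\HH-\big\langle(T_K^N-T_K)h,\Delta\big\rangle_\HH .
\end{equation}
Under Assumption M, $|\EE\langle g,\Delta\rangle_S|\le\kappa t\,\|h\|_S\sqrt{R_\lambda}$. In particular,
\begin{equation}\label{eq:cross}
\big|\EE\langle f^*-f_\lambda,\Delta\rangle_S\big|\le\kappa t\,R_\lambda .
\end{equation}
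\end{lem}

\begin{proof}
By \eqref{eq:rkhs}, $\langle g,\Delta\rangle_S=\langle T_Kg,\Delta\rangle_\HH=\langle(T_K+\lambda)h,\Delta\rangle_\HH$. By Proposition \ref{prop:distance}, $\langle h,\eta\rangle_\HH=\langle(T_K^N+\lambda)h,\Delta\rangle_\HH$. Subtracting gives \eqref{eq:firstorder}.

The first term on the right of \eqref{eq:firstorder} is centered. In the second, $(T_K^N-T_K)h$ is the average of the i.i.d.\ vectors $o_i(h)Ko_i$ minus their mean. Assumption M and Proposition \ref{prop:distance} give
\[
\EE\|(T_K^N-T_K)h\|_\HH^2\le\kappa\lambda t\,\|h\|_S^2,\qquad \EE\|\Delta\|_\HH^2\le\kappa tR_\lambda/\lambda ,
\]
and the bound follows by Cauchy--Schwarz. For \eqref{eq:cross}, take $g=f^*-f_\lambda$ and use $\|h\|_S\le\|g\|_S\le\sqrt{R_\lambda}$.
\end{proof}

\subsection{Expectation}\label{app:mean}

Here and in Section \ref{app:variance}, we write $a=a_k(\lambda)$ and $\tilde a=a_k(\sct)$. Since $\lambda\le\sct\le(1+t)\lambda$,
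\begin{equation}\label{eq:compare}
\tilde a\le a\le(1+t)\tilde a,\qquad 1-a\le1-\tilde a\le(1+t)(1-a).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Write $\OO f=(o_i(f))_{i\le N}$. For $g\in\CC$,
\[
\langle\fk,A_\lambda g\rangle_S=\frac{d_k}{N}(\OO\fk)^T\big(\tfrac1NG+\lambda I_N\big)^{-1}\OO g,
\qquad G=\sum_\ell d_\ell\,(\OO f^{(\ell)})(\OO f^{(\ell)})^T .
\]
If $\langle\fk,g\rangle_S=0$, the centered Gaussian vector $\OO\fk$ is independent of the family formed by $\OO g$ and the $\OO f^{(\ell)}$, $\ell\ne k$. The first expression is odd in $\OO\fk$, so its expectation is zero. Hence $\EE[A_\lambda]$ is diagonal.

Apply Lemma \ref{lem:bias} with $f^*=g=\fk$, $\epsilon=0$ and $\kappa=3$. Then $\|h\|_S=a$ and $R_\lambda=(1-a)^2$, so $|\alpha_k-a|\le3t\,a(1-a)$. Moreover,
\[
0\le a-\tilde a=\frac{d_k(\sct-\lambda)}{(d_k+\lambda)(d_k+\sct)}\le t\,a(1-a).
\]
Add the two bounds and use $a(1-a)\le(1+t)\tilde a(1-\tilde a)$, which follows from \eqref{eq:compare}.
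\end{proof}

\subsection{Variance}\label{app:variance}

We need a fourth-moment version of the bound for averages.

\begin{lem}\label{lem:fourth}
Under Assumption G, let $(\zeta_i,o_i)$ be i.i.d.\ pairs, with $\zeta_i$ centered Gaussian of variance $\sigma^2$. Put $U_i=\zeta_iKo_i-\EE[\zeta_iKo_i]$. Then
\[
\Big(\EE\Big\|\frac1N\sum_{i=1}^NU_i\Big\|_\HH^4\Big)^{1/2}\le71\,\lambda t\,\sigma^2 .
\]
\end{lem}

\begin{proof}
A standard Gaussian has eighth moment $105$. Minkowski's inequality, applied to $\sum_kd_ko(\fk)^2$, therefore gives
\begin{equation}\label{eq:eighth}
\EE\|Ko\|_\HH^8\le105\,\Tr[T_K]^4 .
\end{equation}
By Cauchy--Schwarz, $\EE\|U_1\|_\HH^4\le16\,\EE\|\zeta_1Ko_1\|_\HH^4\le16\cdot105\,\sigma^4\,\Tr[T_K]^2$.

In the expansion of $\EE\|\sum_iU_i\|_\HH^4$, a term $\EE[\langle U_i,U_j\rangle_\HH\langle U_m,U_n\rangle_\HH]$ vanishes if some index occurs only once. At most $3N^2$ terms remain, and each is at most $\EE\|U_1\|_\HH^4$. Finally, $3\cdot16\cdot105<71^2$ and $\Tr[T_K]/N=\lambda t$.
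\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Given the observations, $\hat f$ is affine in the noise. Its variance thus depends only on the first two moments of the noise, and we may take the noise to be Gaussian.

Equation \eqref{eq:firstorder} with $g=\fk$ and $h=a\fk$ reads $\langle\fk,\Delta\rangle_S=L-W$, where $L=\langle h,\eta\rangle_\HH$ and $W=\langle(T_K^N-T_K)h,\Delta\rangle_\HH$. Up to an additive constant, $L$ equals $\frac aN\sum_i\xi_io_i(\fk)$. The centered Gaussian pair $(\xi_i,o_i(\fk))$ has variances $R_\lambda$ and $1$, and covariance $(1-a)b_k$. Hence
\[
v:=\Var(L)=\frac{a^2}{N}\big(R_\lambda+(1-a)^2b_k^2\big).
\]
Next, $|W|\le\|(T_K^N-T_K)h\|_\HH\|\eta\|_\HH/\lambda$. Apply Cauchy--Schwarz and then Lemma \ref{lem:fourth}, once with $\zeta_i=o_i(h)$ and once with $\zeta_i=\xi_i$. This gives
\[
\EE W^2\le(71t)^2a^2R_\lambda\le(71s)^2v .
\]
By the triangle inequality for standard deviations,
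\[
\big|\Var\big(\langle\fk,\hat f\rangle_S\big)-v\big|\le\big((1+71s)^2-1\big)v .
\]
Proposition \ref{prop:sct} and \eqref{eq:compare} show that each of $v$ and $V_k$ is at most $(1+t)^3$ times the other. Therefore
\[
\big|\Var\big(\langle\fk,\hat f\rangle_S\big)-V_k\big|\le\big((1+71s)^2(1+t)^3-1\big)V_k ,
\]
and the claim follows from $t\le s$.
\end{proof}

\subsection{Expected Empirical Risk}\label{app:train}

\begin{proof}[Proof of Theorem \ref{thm:train}]
The training residuals are $\xi_i-o_i(\Delta)$, so
\[
\hat R^\epsilon(\hat f)=\frac1N\sum_i\xi_i^2-2\langle\eta+\lambda f_\lambda,\Delta\rangle_\HH+\langle T_K^N\Delta,\Delta\rangle_\HH .
\]
We have $T_K^N\Delta=\eta-\lambda\Delta$. Also, $\langle\lambda f_\lambda,\Delta\rangle_\HH=\langle f^*-f_\lambda,\Delta\rangle_S$ by \eqref{eq:rkhs} and \eqref{eq:population}. Hence
\[
\hat R^\epsilon(\hat f)=\frac1N\sum_i\xi_i^2-2\langle f^*-f_\lambda,\Delta\rangle_S-\Big(\langle\eta,\Delta\rangle_\HH+\lambda\|\Delta\|_\HH^2\Big).
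\]
The first term has expectation $R_\lambda$. The expectation of the second is at most $2\kappa tR_\lambda$ in absolute value, by \eqref{eq:cross}. The bracket lies between $0$ and $2\|\eta\|_\HH^2/\lambda$, so its expectation lies in $[0,2\kappa tR_\lambda]$. This proves the first claim.

By Proposition \ref{prop:sct}, both $R_\lambda$ and $(\lambda/\sct)^2\tilde R$ lie in $[(1-3t)\tilde R,\tilde R]$. The second claim follows.
\end{proof}

\subsection{Expected Risk}\label{app:sharper}

\begin{proof}[Proof of Theorem \ref{thm:sharper}]
The lower bound follows from \eqref{eq:expand} and \eqref{eq:cross}.

For the upper bound, draw one more independent sample $(o_0,y_0)$. Let $\hat f^+$ be the predictor trained on all $N+1$ samples with ridge $\lambda^+=\lambda N/(N+1)$. This problem has the same value of $t$, and $R_{\lambda^+}\le R_\lambda$. Put $r=y_0-o_0(\hat f)$ and $r_+=y_0-o_0(\hat f^+)$. Then $\EE r^2=\EE[R^\epsilon(\hat f)]$, which is finite by Theorem \ref{thm:risk} and which we may assume positive. By exchangeability, $\EE r_+^2$ is the expected training error of $\hat f^+$. Theorem \ref{thm:train} thus gives
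\[
\EE r_+^2\le(1+2\kappa t)R_{\lambda^+}\le(1+\kappa t)^2R_\lambda .
\]
Subtracting the two normal equations gives $N(T_K^N+\lambda)(\hat f^+-\hat f)=r_+Ko_0$. Therefore
\[
r=(1+u)\,r_+,\qquad 0\le u:=\frac1N\big\langle Ko_0,(T_K^N+\lambda)^{-1}Ko_0\big\rangle_\HH\le\frac{\|Ko_0\|_\HH^2}{\lambda N}.
\]
Condition on the original $N$ samples and apply \eqref{eq:moment} to $f^*-\hat f$. This gives $\EE[r^2u]\le\kappa t\,\EE r^2$. The function $u\mapsto(1+u)^{-2}$ is convex and decreasing. Jensen's inequality for the probability measure with density $r^2/\EE r^2$ yields
\[
\EE r_+^2=\EE\big[r^2(1+u)^{-2}\big]\ge(1+\kappa t)^{-2}\,\EE r^2 .
\]
Hence $\EE r^2\le(1+\kappa t)^4R_\lambda$. With Proposition \ref{prop:sct}, we obtain
\[
\big(1-(2\kappa+3)t\big)\tilde R\le\EE[R^\epsilon(\hat f)]\le(1+\kappa t)^4\tilde R ,
\]
and the second claim follows from $2\kappa+3\le5\kappa$.
\end{proof}

\subsection{Bias of the KARE}\label{app:kare}

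\begin{proof}[Proof of Corollary \ref{cor:kare}]
By Theorems \ref{thm:train} and \ref{thm:sharper} and the inequality $R_\lambda\le\tilde R$, it is enough to bound $|\EE[\rho-\hat R^\epsilon(\hat f)]|$ by $R_\lambda$ times a polynomial in $t$ of the stated kind.

The vector of training residuals is $\lambda(\frac1NG+\lambda I_N)^{-1}y$. If $\nu_1,\dots,\nu_N$ are the eigenvalues of $\frac1NG$, it follows that
\[
\rho=\hat R^\epsilon(\hat f)/q^2,\qquad q=\frac1N\sum_j\frac{\lambda}{\lambda+\nu_j}.
\]
By convexity, $(1+\hat t)^{-1}\le q\le1$, where $\hat t=\frac1{\lambda N}\sum_j\nu_j=\frac1{\lambda N^2}\sum_i\|Ko_i\|_\HH^2$. Hence
\[
0\le\rho-\hat R^\epsilon(\hat f)\le(2\hat t+\hat t^{\,2})\,\hat R^\epsilon(\hat f).
\]
For point evaluations, $\hat t\le\kappa t$, and Theorem \ref{thm:train} concludes the proof.

Under Assumption G, we may again take the noise to be Gaussian, since the expectation of the right-hand side depends only on its first two moments. By \eqref{eq:eighth} and Minkowski's inequality, $\|\hat t\|_{L^4}\le105^{1/4}t\le4t$. Moreover,
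\[
\hat R^\epsilon(\hat f)\le\frac2N\sum_i\xi_i^2+2\langle T_K^N\Delta,\Delta\rangle_\HH\le\frac2N\sum_i\xi_i^2+\frac2\lambda\|\eta\|_\HH^2 .
\]
Lemma \ref{lem:fourth} then gives $\|\hat R^\epsilon(\hat f)\|_{L^2}\le(2\sqrt3+142t)R_\lambda$. By Cauchy--Schwarz,
\[
0\le\EE\big[\rho-\hat R^\epsilon(\hat f)\big]\le(8t+16t^2)(4+142t)\,R_\lambda .\qedhere
\]
\end{proof}

\end{document}
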